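\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ob}{\overline{\Omega}}

\title{Finite-time pore collapse in boundary-driven\\ magma/mantle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the time-dependent McKenzie equations with constant
shear and bulk viscosities and with permeability proportional to the $n$th
power of the porosity. We prove that a smooth solution with positive porosity
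can break down in finite time: the porosity tends to zero at an interior
point, where it forms a cusp. The result holds on every smooth bounded domain
and for every ratio of the viscosities, with $1\le n\le4$ in two dimensions
and $1\le n\le 7/2$ in three. It therefore covers the usual exponents $n=2$
and $n=3$. Gravity is the only body force and the boundary is impermeable. The
initial porosity and the time-dependent, tangential boundary velocity are
specially constructed. Both are infinitely differentiable, the boundary
velocity also at and after the singular time. The singularity is produced by a
ratchet, in which small oscillations of the compaction rate and of the melt
flux sharpen a porosity minimum through a third-order Lie bracket.
\end{abstract}

\begin{keywords}
Magma dynamics, mantle dynamics, compaction, finite-time singularity,
self-similar solution, Lie brackets.
\end{keywords}

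\begin{AMS}
35B44, 35Q86, 76S05, 93C20.
\end{AMS}

\section{Introduction}

Beneath mid-ocean ridges and volcanic arcs the mantle is partially molten. The
melt occupies a network of pores between the grains of a rock that itself
creeps, and it can move only while these pores are open. The standard
description is that of McKenzie~\cite{McKenzie}. It couples a compressible
Stokes flow of the rock matrix to a Darcy flow of the melt, and evolves the
porosity $\phi$ by conservation of mass. The permeability is proportional to
$\phi^n$, usually with $n=2$ or $n=3$, so the equations degenerate where the
porosity vanishes.

Simulations typically alternate between updating the porosity and solving for
the velocity and pressure. Rhebergen, Wells, Katz and Wathen~\cite{RWKW}
analysed block preconditioners for the second step in the model with constant
viscosities, and obtained eigenvalue bounds that involve the minimum of the
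permeability. Later work treats large bulk viscosities~\cite{RWWK} and regions
of zero porosity~\cite{AHT,DGGH}. These solvers take the porosity as given.
Behind them lies a question about the model itself. If the data are smooth and
the porosity is initially positive, does the solution remain smooth and the
porosity positive?

The question has mainly been studied for a scalar reduction, the magma
equation. In one dimension, Simpson, Spiegelman and Weinstein~\cite{SSW}
proved local well-posedness and identified a lower bound on the porosity as
the key to global existence. For constant bulk viscosity they proved global
existence when $n=4$, and conjectured it when $n=3$. Ambrose, Simpson, Wright
and Yang~\cite{ASWY} proved local well-posedness in higher dimensions, and
Bachmayr, Boisser\'ee and Kreusser~\cite{BBK} treated related models with
discontinuous porosity. We know of no earlier example in which a smooth
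solution of the constant-viscosity McKenzie equations with $n\ge2$ closes a
pore in finite time.

We show that this can happen for the initial-boundary value problem
of~\cite{RWKW}. Let the domain be smooth and bounded, and let $1\le n\le4$ in
two dimensions or $1\le n\le7/2$ in three. We construct a smooth, positive
initial porosity and a smooth, tangential, time-dependent boundary velocity
for which the porosity vanishes at an interior point $x_*$ at a finite time.
At that time it is comparable to $|x-x_*|^\beta$ with $\beta<1$. No term is
added to or dropped from the equations, and the boundary velocity is smooth
for all time. The time dependence of the boundary velocity is essential to the
proof. We make no claim about steady boundary data, or about the
one-dimensional conjecture of~\cite{SSW}.

Near a sharp porosity minimum the equations reduce to a control system with
$d+1$ inputs, where $d$ is the dimension. The inputs are the local compaction
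rate and the local pressure gradient. We find that a third-order Lie bracket
of this system has an exact self-similar solution that shrinks to a cusp. The
cusp amplifies the pressure gradient imposed from outside, and so the boundary
oscillations needed to follow this solution vanish to infinite order at the
singular time.

Several of the tools are classical. Motion along Lie brackets is the basis of
geometric control~\cite{AS}, and was applied to fluid equations by Agrachev
and Sarychev~\cite{ASa}. The removal of finitely many unstable modes by a
topological argument follows~\cite{BK,MZ}. The combination of pressure and
divergence that we use is the effective viscous flux of compressible
flow~\cite{Hoff}. For the incompressible porous medium equation, singularities
have been constructed by a different mechanism, first with a smooth
source~\cite{CMZ,ABC} and more recently without one~\cite{Dai,Zheng}.

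The article is organised as follows. Section~\ref{s:model} states the
equations and fixes notation. The reduced model and its self-similar solution
are analysed in Section~\ref{s:core}. In Section~\ref{s:lagr} we show that the
full equations, driven from the boundary, follow the reduced model. The
singular solution is constructed in Section~\ref{s:collapse}, which ends with
the main result, Theorem~\ref{thm:main}. Section~\ref{s:concl} contains
conclusions.

\section{Coupled magma/mantle dynamics}
\label{s:model}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with smooth
boundary and outward normal $\bn$. We place the origin in $\Omega$. In the
non-dimensional form of~\cite{RWKW}, the porosity $\phi$, the matrix velocity
$\bu$ and the pressure $p$ satisfy
\begin{subequations}\label{eq:mck}
\begin{align}
\partial_t\phi-\nabla\cdot\big((1-\phi)\bu\big)&=0,\label{eq:mcka}\\
-\nabla\cdot\beps(\bu)+\nabla p&=\nabla(\alpha\nabla\cdot\bu)+\phi\be_d,
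\label{eq:mckb}\\
\nabla\cdot\bu&=\nabla\cdot\big(k(\phi)(\nabla p-\be_d)\big),\label{eq:mckc}
\end{align}
\end{subequations}
where $\beps(\bu)$ is the symmetric gradient, $\be_d$ is the vertical unit
vector and $k(\phi)=k_0\phi^n$. The constants $k_0>0$ and $\alpha>-1$ are
arbitrary. A non-negative bulk viscosity corresponds to $\alpha\ge-1/3$. The
initial and boundary conditions are
\begin{equation}\label{eq:bc}
\phi(\cdot,0)=\phi^0,\qquad
\bu=\bg\quad\text{and}\quad k(\phi)(\nabla p-\be_d)\cdot\bn=0
\quad\text{on }\partial\Omega .
\end{equation}
We always take $\bg\cdot\bn=0$, so that $\phi$ needs no boundary condition.

The form $\int_\Omega|\beps(\mathbf v)|^2+\alpha(\nabla\cdot\mathbf v)^2$ is
coercive on $H_0^1(\Omega)^d$ for $\alpha>-1$~\cite[Proposition~3.1]{RWKW}.
This gives uniqueness.

\begin{proposition}\label{prop:unique}
On any time interval $[0,T)$, problem \eqref{eq:mck}--\eqref{eq:bc} has at
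most one smooth solution with $0<\phi<1$ on $\Ob$, up to a function of time
added to $p$.
\end{proposition}
\begin{proof}
Let $(\hat\phi,\hat\bu,\hat p)$ be the difference of two solutions. Test
\eqref{eq:mckb} with $\hat\bu$ and \eqref{eq:mckc} with $\hat p$. The coupling
terms cancel, and $\|\hat\bu\|_{H^1}\le C\|\hat\phi\|_{L^2}$ on compact time
intervals. Testing \eqref{eq:mcka} with $\hat\phi$ then gives
$\frac{d}{dt}\|\hat\phi\|_{L^2}^2\le C\|\hat\phi\|_{L^2}^2$.
\end{proof}

We will work with the hydraulic head $w$ and the effective flux $H$,
\begin{equation}\label{eq:wH}
w=p-x_d,\qquad H=(1+\alpha)\nabla\cdot\bu-w .
\end{equation}
The divergence of \eqref{eq:mckb} reads $-\Delta H=\partial_d\phi$. Hence $H$
is smoother than $\phi$ in the interior of $\Omega$.

The following formal calculation explains the construction, but is not used in
the proofs. Consider a region of small porosity that is much smaller than the
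local compaction length. There $H$ is nearly constant, and \eqref{eq:mck}
reduces to
\begin{equation}\label{eq:formal}
\partial_t\phi=P,\qquad \nabla\cdot(\phi^n\nabla P)=0 .
\end{equation}
It follows that
$\partial_t\Delta\phi=-\frac{n}{2\phi}\partial_t|\nabla\phi|^2$. Starting at a
minimum of $\phi$, create a gradient while $\phi$ is high and remove it while
$\phi$ is low. After such a cycle, $\phi$ and $\nabla\phi$ have their original
values at that point, but $\Delta\phi$ has increased.

We now fix the exponent of the cusp. For $b\ge0$, let $\gamma(b)$ be the
positive root of
\begin{equation}\label{eq:gamma}
\gamma^2+(d-2+nb)\gamma=d-1 .
\end{equation}
Then $|x|^{\gamma(b)-1}x_i$ solves $\nabla\cdot(|x|^{nb}\nabla P)=0$. We
assume throughout that
\begin{equation}\label{eq:range}
1\le n\le4\quad\text{if }d=2,\qquad 1\le n\le\tfrac72\quad\text{if }d=3 .
\end{equation}

\begin{proposition}\label{prop:beta}
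Every $\beta$ below and sufficiently close to $\min(1,2/n)$ satisfies
\begin{equation}\label{eq:beta}
0<\beta<1,\qquad n\beta<2,\qquad \gamma(\beta)<\beta,\qquad
2\gamma\Big(\frac{2\beta}{n+2}\Big)<3\beta .
\end{equation}
\end{proposition}
\begin{proof}
It suffices to check the last two inequalities at $\beta=\min(1,2/n)$. For
$n\le2$ they follow from $\gamma(b)<1$ for $b>0$. For $n\ge2$ they read
\[
\frac4{n^2}+\frac{2d}{n}>d-1,\qquad
\frac9{n^2}+\frac3n\Big(d-2+\frac4{n+2}\Big)>d-1 .
\]
The left-hand sides decrease with $n$. They equal $5/4$ and $17/16$ at
$(d,n)=(2,4)$, and $100/49$ and $1194/539$ at $(d,n)=(3,7/2)$.
\end{proof}

Fix $\beta$ satisfying \eqref{eq:beta}. Put $\gamma=\gamma(\beta)$ and
$\nu=2-n\beta$, and fix a H\"older exponent $\theta$ with
$\max(0,\beta-\nu)<\theta<\beta$.

For a length $\ell\in(0,1]$, let $\rho(x)=(\ell^2+|x|^2)^{1/2}$. On $\Omega$
or on $\R^d$, the space $\cC_s$ has the norm
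\[
\|f\|_{\cC_s}=\sup_x\rho(x)^{-s}
\big(|f(x)|+\rho(x)^\theta[f]_{\theta,B(x,\rho(x)/2)}\big),
\]
where the H\"older seminorm is taken over the part of the ball that lies in
the domain. Multiplication maps $\cC_s\times\cC_{s'}$ to $\cC_{s+s'}$. For
$0<s<1$ we set
\[
\cW_s=\{w:\ w(0)=0,\ \nabla w\in\cC_{s-1}\},\qquad
\|w\|_{\cW_s}=\|\nabla w\|_{\cC_{s-1}} .
\]
On $\Omega$ the following embeddings are uniform in $\ell$:
$\cC_s\subset\cC_{s'}$ for $s\ge s'$; $\cC_s\subset C^\theta(\Ob)$ for
$s\ge\theta$; and $\cW_s\subset\cC_s\cap C^s(\Ob)$. If $f\in C^\theta(\Ob)$,
then $f\in\cC_0$ and $f-f(0)\in\cC_\theta$, again uniformly.

On $\R^d$ we take $\ell=1$, unless stated otherwise, and call the variable
$y$. There we also use the space $E_s$ of $C^1$ functions with norm
\[
|\psi|_s=|\psi(0)|+\sup\rho^{1-s}|\nabla\psi| .
\]
We have $\cW_s\subset E_s\subset\cC_s$. If $s<s'$, then $E_s\subset E_{s'}$
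and the embedding $\cW_s\subset E_{s'}$ is compact.

We write $\lesssim$ for an inequality with a constant that is independent of
$\ell$. We use the Schauder estimates for coercive equations and systems in
divergence form~\cite{GM,Lieberman}. They state that if the coefficients and
$\bF$ are of class $C^{l,\theta}$, and $f$ is of class $C^{l-1,\theta}$
(bounded if $l=0$), then weak solutions with right-hand side
$\nabla\cdot\bF+f$ are of class $C^{l+1,\theta}$, with the corresponding
bound. This holds in the interior, and up to the boundary for $C^{l+1,\theta}$
Dirichlet data or, in the scalar case, for the natural boundary condition.

\section{A self-similar model of the core}
\label{s:core}

The goal of this section is to write \eqref{eq:formal} as a control system,
and to find a self-similar solution for one of its Lie brackets. We begin with
the profile. The origin of its equations will become clear in
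Lemma~\ref{lem:Y}. A prime denotes $d/dr$, where $r=|y|$, and a dot denotes
$r\,d/dr$.

\begin{lemma}\label{lem:profile}
There are a smooth radial function $\Phi\ge1$ on $\R^d$ and functions $q(r)$
and $\eta(r)$, with $\Phi(0)=q'(0)=1$ and $q(0)=\eta(0)=0$, such that
$m=rq'/q$, $b=r\Phi'/\Phi$ and $\xi=nq^2/\Phi^3$ satisfy
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot m&=d-1-m^2-(d-2+nb)m,&\qquad
\dot b&=b(\beta-b)+\xi m(1-\eta),\\
\dot\eta&=nb-\big(m+(d-1)/m-b\big)\eta,&
\dot\xi&=(2m-3b)\xi .
\end{aligned}
\end{equation}
There are $C_\infty,\delta_0>0$ such that, with
$\Phi_\infty=C_\infty r^\beta$,
\begin{equation}\label{eq:asym}
|\nabla^l(\Phi-\Phi_\infty)|\lesssim r^{\beta-\delta_0-l}
\qquad(r\ge1,\ l=0,1,2).
\end{equation}
\end{lemma}
\begin{proof}
System \eqref{eq:ode} is autonomous in $\log r$. At the equilibrium
$(m,\eta,b,\xi)=(1,0,0,0)$ its eigenvalues are $-d,-d,\beta,2$. The strong
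unstable manifold is one-dimensional and analytic. It carries a solution that
is a convergent power series in $r^2$, with $\xi=nr^2+\dots$ and
$b=nr^2/(2-\beta)+\dots$. Put $\Phi=\exp\int_0^r b\,dr/r$ and
$q=r\exp\int_0^r(m-1)\,dr/r$. Then $\xi=nq^2/\Phi^3$, and $\Phi$ is smooth at
the origin.

As long as $b>0$, we have $0<m\le1$, $\eta\ge0$ and $0<\xi\le nr^2$. From
\eqref{eq:ode},
\[
(\xi m\eta)^{\textstyle\cdot}=nb\,\xi m-\big(d-2+(n+2)b\big)\xi m\eta .
\]
Hence $Q=\frac n2b^2-\xi m\eta$ satisfies
\begin{equation}\label{eq:Q}
\dot Q=\tfrac n2(d-2+2\beta)b^2-(d-2+2b)Q .
\end{equation}
This identity reflects the conserved energy of the magma equation used
in~\cite{SSW}. Since $Q\to0$ as $r\to0$, it gives $Q>0$. Therefore
\begin{equation}\label{eq:bbounds}
b\big(\beta-(1+\tfrac n2)b\big)\le\dot b\le b(\beta-b)+\xi .
\end{equation}
It follows that $b$ stays positive and that the solution exists for all $r$.
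Moreover $\liminf_{r\to\infty}b\ge b_0:=2\beta/(n+2)$, and so
$\limsup_{r\to\infty}m\le\gamma(b_0)$.

Identity \eqref{eq:Q} also gives
\[
(r^{-2\beta}\Phi^2Q)^{\textstyle\cdot}
=(d-2+2\beta)\,r^{-2\beta}\Phi^2\xi m\eta\ge0 .
\]
Since $\frac n2(r^{1-\beta}\Phi')^2\ge r^{-2\beta}\Phi^2Q$, we obtain
$\Phi\gtrsim r^\beta$. The last inequality in \eqref{eq:beta} now shows that
$\xi=nq^2/\Phi^3=O(r^{-\delta_0})$ for some $\delta_0\in(0,b_0)$. By
\eqref{eq:bbounds}, $\limsup b\le\beta$. Then $\eta$ is bounded, because
$m+(d-1)/m\ge2$. Thus $\dot b=b(\beta-b)+O(r^{-\delta_0})$. As
$\liminf b>\delta_0$, both $b-\beta$ and $\dot b$ are $O(r^{-\delta_0})$. This
proves \eqref{eq:asym}.
\end{proof}

From now on we fix
\[
0<\delta<\min(\delta_0,\ \theta,\ \beta-\theta,\ \beta-\gamma,\ 1-\beta),
\qquad \mu=\beta+\delta .
\]
Note that $\delta<\nu$.

\begin{lemma}\label{lem:linear}
Let $\cO=\{\Theta:|\Theta-\Phi|_\beta<\varepsilon_1\}$, with $\varepsilon_1>0$
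sufficiently small. Let $\Theta\in\cO$ and $s\in\{\beta-\delta,\beta,\mu\}$.
For $\bF\in\cC_{s-1}$, $f\in\cC_{s-\nu}$ and $\mathbf b\in\R^d$, the problem
\[
\nabla\cdot(\Theta^n\nabla w)=\nabla\cdot(\Theta^n\bF)+f\quad\text{in }\R^d,
\qquad\nabla w(0)=\mathbf b,
\]
has a unique solution $w\in\cW_s$. Uniformly in $\Theta$,
$\|w\|_{\cW_s}\lesssim\|\bF\|_{\cC_{s-1}}+\|f\|_{\cC_{s-\nu}}+|\mathbf b|$.
\end{lemma}
\begin{proof}
Since $(\Theta/\Phi)^n-1$ is small in $\cC_0$, a Neumann series reduces the
claim to $\Theta=\Phi$. Next,
$f=\nabla\cdot\big(y\int_0^1f(ty)t^{d-1}dt\big)$. The integral lies in
$\cC_{s-\nu}$, because $t\rho(y)\le\rho(ty)\le\rho(y)$ and $s-\nu>-d$. We may
therefore absorb $f$ in $\bF$ and take $f=0$.

Expand a homogeneous solution in a ball about the origin in spherical
harmonics. Its component of degree $j$ is proportional to the regular radial
factor $q_j\sim r^j$, where $q_0=1$ and $q_1=q$. The function $m_j=rq_j'/q_j$
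solves the first equation of \eqref{eq:ode} with $d-1$ replaced by $j(j+d-2)$,
and $m_j(0)=j$. By comparison, $m_j$ is positive for $j\ge1$ and increases
with $j$. As $r\to\infty$, $m_1$ tends to $\gamma$. The limit of $m_2$ is the
positive root of $m^2+(d-2+n\beta)m=2d$, which exceeds one. Fixing
$s'\in(\gamma,s)$, we obtain
\begin{equation}\label{eq:modes}
\frac{q_j(r)}{q_j(R)}\lesssim\frac rR\quad(j\ge2,\ r\le R),\qquad
\frac{q(r)}{q(R)}\lesssim\Big(\frac rR\Big)^{s'}\quad(\tfrac14\le R\le r).
\end{equation}
Hence the homogeneous solutions in $\cW_s$ are exactly the combinations of the
functions $q(r)y_i/r$. This proves uniqueness, and reduces existence to the
case $\mathbf b=0$.

Let $\|\bF\|_{\cC_{s-1}}=1$. By a dyadic partition of unity, write
$\bF=\sum_R\bF_R$, $R=1,2,4,\dots$, where $\bF_1$ is supported in $r\le2$ and
the other $\bF_R$ in $R/2\le r\le2R$. The Riesz representation theorem gives a
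solution $v_R$ with source $\bF_R$ such that
\[
\int\Phi^n|\nabla v_R|^2\le\int\Phi^n|\bF_R|^2\lesssim R^{d+n\beta+2s-2}.
\]
On a dyadic annulus of radius $r\ge R/8$, the mean square of $r\nabla v_R$ is
then at most $CR^{2s}(R/r)^{d-2+n\beta}$. After subtracting a constant, the
Poincar\'e and Schauder inequalities bound the scaled $C^{1,\theta}$ norm of
$v_R$ by $CR^s$ on all dyadic annuli in $r\ge R/4$. For $R=1$ they also bound
it on the unit ball.

Let $w_R$ be $v_R$ minus the combination of $1$ and the $q(r)y_i/r$ that has
the same value and gradient at the origin. For $R\ge2$, only degrees $j\ge2$
occur in $w_R$ for $r<R/2$. By \eqref{eq:modes} and the interior Schauder
estimate, the scaled $C^{1,\theta}$ norm of $w_R$ near $y$ is at most
\[
CR^s\min\big(\rho(y)/R,\ (\rho(y)/R)^{s'}\big).
\]
Since $s'<s<1$, the sum over $R$ is at most $C\rho(y)^s$. Take $w=\sum_Rw_R$.
\end{proof}

We may decrease $\varepsilon_1$ later without changing any constants. For
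$\Theta\in\cO$ put $P_0(\Theta)=1$. For $1\le i\le d$, let
$P_i(\Theta)\in\cW_{\beta-\delta}$ solve
\[
\nabla\cdot(\Theta^n\nabla P_i)=0,\qquad\nabla P_i(0)=\be_i .
\]
The core model, with inputs $a=(a_0,\dots,a_d)$, is
\begin{equation}\label{eq:control}
\partial_t\Theta=\sum_{i=0}^da_i(t)P_i(\Theta).
\end{equation}
The $P_i$ are smooth vector fields on $\cO\subset E_\beta$. With the
convention $[V,W]=DW[V]-DV[W]$, define
\begin{equation}\label{eq:Ydef}
Y=\sum_{i=1}^d[P_i,[P_0,P_i]]
=\sum_{i=1}^d\big(D^2P_i[1,P_i]-DP_i[DP_i[1]]\big).
\end{equation}

\begin{lemma}\label{lem:Y}
The fields $P_i$ and $Y$ have bounded derivatives of all orders on
$\cO\subset E_\beta$. For $\Theta\in\cO$ and $\psi,\tilde\psi\in E_\beta$,
\begin{equation}\label{eq:tame}
\|DY(\Theta)\psi\|_{\cW_\beta}\lesssim|\psi|_\mu,\qquad
|D^2Y(\Theta)[\psi,\tilde\psi]|_\mu\lesssim|\psi|_\mu|\tilde\psi|_\mu .
\end{equation}
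For small $\tau\ge0$, the function $\Phi_\tau(y)=e^{-\beta\tau}\Phi(e^\tau y)$
satisfies $|\Phi_\tau-\Phi|_\beta\lesssim\tau$ and solves, in $E_\beta$,
\begin{equation}\label{eq:selfsim}
\partial_\tau\Phi_\tau=Y_\tau(\Phi_\tau),\qquad
Y_\tau:=e^{(2-3\beta)\tau}Y-\beta e^{-\beta\tau}P_0 .
\end{equation}
\end{lemma}
\begin{proof}
The derivative $D^lP_i[\psi_1,\dots,\psi_l]$ solves the problem of
Lemma~\ref{lem:linear} with $f=0$ and $\mathbf b=0$. Its source $\bF$ is a
combination of products of factors $\psi_j/\Theta$ with the gradient of a
lower derivative of $P_i$. Such a factor is bounded by $|\psi_j|_\beta$ in
$\cC_0$, and by $|\psi_j|_\mu$ in $\cC_\delta$. Induction on $l$ gives, for
$l'=0,1,2$,
\[
\|D^lP_i[\psi_1,\dots,\psi_l]\|_{\cW_{\beta+(l'-1)\delta}}
\le C_l\prod_{j\le l'}|\psi_j|_\mu\prod_{j>l'}|\psi_j|_\beta .
\]
The first assertion and \eqref{eq:tame} follow by differentiating
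\eqref{eq:Ydef}.

We now compute $Y(\Phi)$. For a small constant $\kappa$, symmetry gives
$P_i(\Phi+\kappa)=q_\kappa(r)y_i/r$, with $q_\kappa=q$ at $\kappa=0$. The
function $m_\kappa=rq_\kappa'/q_\kappa$ solves the first equation of
\eqref{eq:ode} with $b$ replaced by $r\Phi'/(\Phi+\kappa)$. Differentiating in
$\kappa$, we find that $\Phi\,\partial_\kappa\log m_\kappa|_{\kappa=0}$ solves
the equation for $\eta$. It vanishes at $r=0$, and so it equals $\eta$.

Let $v=\sum_iDP_i(\Phi+\kappa)[P_i(\Phi+\tilde\kappa)]$. The field
$\sum_iP_i(\Phi+\tilde\kappa)\nabla P_i(\Phi+\kappa)
=q_{\tilde\kappa}q_\kappa'\,y/r$ is radial. By uniqueness in
Lemma~\ref{lem:linear}, $v$ is radial and
$v'=-nq_{\tilde\kappa}q_\kappa'/(\Phi+\kappa)$. By \eqref{eq:Ydef}, $Y(\Phi)$
is $(\partial_\kappa-\partial_{\tilde\kappa})v$ at $\kappa=\tilde\kappa=0$.
Hence
\[
Y(\Phi)'=\frac{nqq'}{\Phi^2}(1-\eta)=(1-\beta)\Phi'+r\Phi'',
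\]
where the second equality is the equation for $b$ in \eqref{eq:ode}. Since
$Y(\Phi)$ vanishes at the origin, $Y(\Phi)=r\Phi'-\beta\Phi+\beta$.

By scaling, $Y(\Phi_\tau)(y)=e^{(2\beta-2)\tau}Y(\Phi)(e^\tau y)$. This gives
\eqref{eq:selfsim} pointwise. By \eqref{eq:asym}, $\tau\mapsto\Phi_\tau$ is
Lipschitz in $E_\beta$, so the equation also holds in $E_\beta$.
\end{proof}

The next lemma is the classical commutator formula~\cite{AS}.

\begin{lemma}\label{lem:loop}
There is a fixed composition of $10d$ flows of the fields $P_i$, each for a
time $\pm h$, that maps $\Theta$ to $\Theta+h^3Y(\Theta)+O(h^4)$ in $E_\beta$
as $h\to0$, uniformly for $|\Theta-\Phi|_\beta\le\frac34\varepsilon_1$.
\end{lemma}
\begin{proof}
Let $\Psi=e^{-h_3P_i}e^{-h_2P_0}e^{h_3P_i}e^{h_2P_0}$. The composition
$\Psi^{-1}e^{-h_1P_i}\Psi e^{h_1P_i}$ of ten flows is smooth in
$(h_1,h_2,h_3,\Theta)$, with bounded derivatives. It is the identity whenever
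one of the three times vanishes. Its mixed derivative in the three times at
zero is $[P_i,[P_0,P_i]]$. Set $h_1=h_2=h_3=h$ and compose over $i$.
\end{proof}

\section{Lagrangian formulation and boundary control}
\label{s:lagr}

We now show that $d+1$ tangential boundary velocities suffice to prescribe the
inputs in \eqref{eq:control}, uniformly in the size of the core. We first
choose these velocities for an exact cusp.

\begin{lemma}\label{lem:nondeg}
There are a ball $B=B(0,r_1)$ with $\overline{2B}\subset\Omega$, a smooth
function $\omega>0$ on $\Ob$ with $\omega=1$ on $B$ and
$\omega\Phi_\infty<1/4$, and smooth tangential fields $\bg_0,\dots,\bg_d$ on
$\partial\Omega$, with the following property. Let $\gamma<s<1$, and suppose
that $\bu\in H^1(\Omega)^d$, $w\in C(\Ob)$ and $c\in\R^{d+1}$ solve, weakly,
\begin{equation}\label{eq:limit}
\begin{gathered}
-\nabla\cdot\beps(\bu)-\alpha\nabla\nabla\cdot\bu+\nabla w=0,\qquad
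\nabla\cdot\bu=\nabla\cdot\big(k(\omega\Phi_\infty)\nabla w\big),\\
\bu=\textstyle\sum_ic_i\bg_i\quad\text{and}\quad\partial_{\bn}w=0
\quad\text{on }\partial\Omega .
\end{gathered}
\end{equation}
If $|\nabla w|\le C|x|^{s-1}$, $w(0)=0$, and the harmonic function
$H=(1+\alpha)\nabla\cdot\bu-w$ vanishes at the origin, then $c=0$ and $w=0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the boundary velocities.}
For a given $\omega$, let $K=(1+\alpha)k(\omega\Phi_\infty)$. The energy space
has the squared norm $\int K|\nabla v|^2+v^2$. Functions that vanish near the
origin are dense in it, as $d-2+n\beta>0$. Let $G_0=x_1^2-x_2^2$, $G_i=x_i$
and $G=\sum_ic_iG_i$. Let $w_G$ be the solution in the energy space of
\begin{equation}\label{eq:wG}
-\nabla\cdot(K\nabla w_G)+w_G=G,\qquad\partial_{\bn}w_G=0 .
\end{equation}
A combination $\mathbf U$ of the fields $|x|^2\nabla G_i$ and $xG_i$, linear
in $c$, satisfies $\nabla\cdot\mathbf U=0$ and
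$\frac12\Delta\mathbf U=\nabla G$. Since $\int(w_G-G)=0$, we can solve
$(1+\alpha)\Delta\vartheta=w_G-G$ with
$\partial_{\bn}\vartheta=-\mathbf U\cdot\bn$. Then
$\bu_G=\mathbf U+\nabla\vartheta$ and $w_G$ solve the differential equations
in \eqref{eq:limit}, with $H=-G$. The trace of $\bu_G$ is smooth and
tangential. Let $\bg_i$ be the trace of $\bu_{G_i}$.

By the energy identity, a solution as in the statement has $\bu=\bu_G$, and
$w-w_G$ is constant. The constant is zero because $H(0)=G(0)=0$. Thus
$w_G=O(|x|^s)$.

\emph{Step 2: necessary conditions.}
On $B$ we have $K=K_0r^{n\beta}$, so \eqref{eq:wG} separates. Its radial
equations have a regular singular point in the variable $r^\nu$. Non-zero
homogeneous solutions behave like $1$ or a negative power of $r$ in degree
zero, and like $r^\gamma$ or a negative power in degree one. None is $O(r^s)$.
Hence the spherical mean of $w_G$ vanishes on $B$, and its part of degree one
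is $v_*(r)\sum_{i\ge1}c_ix_i/r$. Here $v_*$ is the particular solution
\[
v_*(r)=-\sum_{j\ge1}\frac{r^{1+j\nu}}{\prod_{l=1}^jK_0\,\mathcal D(1+l\nu)}<0,
\qquad\mathcal D(t)=t^2+(d-2+n\beta)t-(d-1).
\]
Therefore the following $d+1$ linear functions of $c$ vanish:
\[
\Lambda_0(c)=\int_Bw_G,\qquad
\Lambda_i(c)=\int_B\Big(w_G-c_iv_*\frac{x_i}r\Big)x_i\quad(1\le i\le d).
\]
It remains to choose $\omega$ so that $\Lambda=(\Lambda_0,\dots,\Lambda_d)$ is
invertible.

\emph{Step 3: a ball.}
Replace $\Omega$ by $2B$ in \eqref{eq:wG}, and let $\omega$ be even in each
coordinate. By parity, $\Lambda$ is diagonal. The maximum principle on a
half-ball gives $x_iw_{G_i}\ge0$, so the diagonal entries with $i\ge1$ are
positive.

For $\omega=1$ we have $w_{G_0}=v(r)G_0/r^2$, and the entry $\int_Bw_{G_0}$ is
zero. Replace $K$ by $K(1+\varepsilon\varphi)$, with $\varphi$ smooth and
supported in $2B\setminus\overline B$. The derivative of the entry at
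$\varepsilon=0$ is
\[
-\int K\varphi\,\nabla w^*\cdot\nabla w_{G_0}
=-\int K\varphi\,(w^*)'v'\,G_0/r^2 ,
\]
where $w^*>0$ is the radial solution of \eqref{eq:wG} with source
$\mathbf 1_B$. Integrating its equation from $r$ to $2r_1$ shows that
$(w^*)'<0$ on $(r_1,2r_1)$. The function $v$ is not constant there, since a
constant would have to satisfy $(1+2dK_0r^{-\nu})v=r^2$. Take for $\varphi$
the product of $G_0$ and a non-negative radial bump, supported in an interval
where $v'\ne0$. Then the derivative is non-zero, and $\Lambda$ is invertible
for a small $\varepsilon\ne0$.

\emph{Step 4: the domain $\Omega$.}
Extend this $\omega$ to smooth positive functions $\omega_l$ on $\Ob$. We
require $\omega_l\le1$ outside $2B$, and $\omega_l\le1/l$ at distance more
than $1/l$ from $2B$. The solutions $w_G^l$ are bounded in their energy norms.
Hence $\int_{\Omega\setminus2B}K_l\nabla w_G^l\cdot\nabla v\to0$ for each
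smooth $v$. It follows that $w_G^l\rightharpoonup G$ in
$L^2(\Omega\setminus2B)$, and then that $w_G^l$ converges weakly on $2B$ to
the solution of Step~3. Thus $\Lambda$ is invertible for large $l$. If $r_1$
was chosen small and $l$ is large, then $\omega_l\Phi_\infty<1/4$.
\end{proof}

Extend the $\bg_i$ to $C_c^\infty(\R^d)^d$. From now on $x$ is a Lagrangian
label, $X$ is the flow map of $\bu$, and all fields are composed with $X$. For
$X$ near the identity in $C^{1,\theta}(\Ob)^d$, write
\[
\nabla_X=DX^{-T}\nabla,\qquad J=\det DX,\qquad A=J\,DX^{-1}DX^{-T}.
\]
Given $w,f\in C^\theta(\Ob)$ and $c\in\R^{d+1}$, let $\bu$ be the weak
solution of
\begin{equation}\label{eq:lame}
-\nabla_X\cdot\big(\beps_X(\bu)+(\alpha\nabla_X\cdot\bu-w)I\big)=f\be_d,
\qquad\bu|_{\partial\Omega}=\textstyle\sum_ic_i\,\bg_i\circ X,
\end{equation}
and put $H_X(w,f,c)=(1+\alpha)\nabla_X\cdot\bu-w$. Equation \eqref{eq:mckb} is
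the case $f=\phi-1$. Let $\cH=C^\theta(\Ob)\cap C^1(\overline B)$, and note
that $\|H-H(0)\|_{\cC_1}\lesssim\|H\|_\cH$.

\begin{proposition}\label{prop:lame}
The linear map $(w,f,c)\mapsto(\bu,H_X)$ is bounded from
$C^\theta\times C^\theta\times\R^{d+1}$ to $C^{1,\theta}\times\cH$. It depends
smoothly on $X$ in a neighbourhood of the identity, with bounded derivatives.
\end{proposition}
\begin{proof}
For $X=\mathrm{id}$, coercivity and the Schauder estimate give
$\bu\in C^{1,\theta}$. The coefficients and the data of \eqref{eq:lame} depend
smoothly on $X$. This proves the claim with $C^\theta(\Ob)$ in place of $\cH$.

In Eulerian variables $-\Delta H=\partial_df$, so $H$ is $C^{1,\theta}$ in the
interior. In Lagrangian variables,
$\nabla\cdot(A\nabla H+fJ\,DX^{-1}\be_d)=0$. The interior estimate bounds $H$
in $C^{1,\theta}$ on a ball by $\|f\|_{C^\theta}$ and its supremum on a larger
ball. Apply the same estimate to the successive Taylor coefficients and
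remainders of $H$ with respect to $X$, on nested balls between $2B$ and $B$.
This gives smoothness with values in $C^{1,\theta}(\overline B)$.
\end{proof}

The reference porosity with a core of size $\ell$ is
$\phi_\ell(x)=\omega(x)\ell^\beta\Phi(x/\ell)$. It is comparable to
$\rho^\beta$. For states $Z=(\phi,X)$ we set
\[
\|Z\|_s=\|\phi\|_{\cC_s}+\|X\|_{C^{1,\theta}},\qquad
\cU_\ell=\{Z:\|Z-(\phi_\ell,\mathrm{id})\|_\beta<\varepsilon_0\}.
\]
We take $\varepsilon_0$ and $\ell$ so small that $|\phi/\phi_\ell-1|\le1/2$
and $\phi<1/2$ on $\cU_\ell$.

Let $\cY_s$ be the space of functionals
$v\mapsto\int_\Omega\phi_\ell^n\bF\cdot\nabla v+fv$ on $C^1(\Ob)$, with the
quotient norm from $(\bF,f)\in\cC_{s-1}\times\cC_{s-\nu}$. For
$(w,c,\lambda)\in\cW_s\times\R^{d+1}\times\R$ and $H=H_X(w,0,c)$, let
$\cL_Z(w,c,\lambda)\in\cY_s\times\R\times\R^d$ have the three components
\begin{gather*}
v\mapsto\int_\Omega(1+\alpha)k(\phi)A\nabla w\cdot\nabla v
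+\big(J(w+H-H(0))+\lambda|x|^2\big)v,\\
H(0),\qquad\qquad\ell^{1-s}\nabla w(0).
\end{gather*}
The first is a form of the pressure Schur complement of~\cite{RWKW}. The
auxiliary unknown $\lambda$ accounts for the solvability condition of the
Neumann problem.

\begin{lemma}\label{lem:uniform}
Let $s\in\{\beta-\delta,\beta\}$. If $\varepsilon_0$ and $\ell$ are
sufficiently small, then $\cL_Z$ is invertible for $Z\in\cU_\ell$. The inverse
and each of its derivatives with respect to $Z$, in the norm
$\|\cdot\|_\beta$, are bounded uniformly in $Z$ and $\ell$.
\end{lemma}
\begin{proof}
The porosity enters $\cL_Z$ only through $(\phi/\phi_\ell)^n$, which lies in
the algebra $\cC_0$. Together with Proposition~\ref{prop:lame}, this shows
that $\cL_Z$ and its derivatives are uniformly bounded. It therefore suffices
to bound the inverse at $Z=(\phi_\ell,\mathrm{id})$.

For fixed $\ell$ the operator is Fredholm of index zero. Indeed, the Neumann
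problem with zeroth-order term $w$ is an isomorphism from $C^{1,\theta}$ to
$\cY_s$, and the terms in $H$ are compact. The $d+2$ unknowns $(c,\lambda)$
balance the conditions on $w(0)$, $H(0)$ and $\nabla w(0)$. So only an a
priori estimate is needed.

Fix a cut-off $\chi\in C_c^\infty(B)$ with $\chi=1$ on $\frac12B$. Away from
the origin we estimate $w$ by the Schauder inequality. To $\chi w$ we apply
Lemma~\ref{lem:linear}, rescaled by $\ell$. Its sources are the data, terms
supported in $\operatorname{supp}\nabla\chi$, and
$\chi(w+H-H(0)+\lambda|x|^2)$. Since $s-\nu<\theta$, the last is bounded in
$\cC_{s-\nu}$ by $\|w\|_{C^\theta}+|c|+|\lambda|$. Hence
\begin{equation}\label{eq:apriori}
\|w\|_{\cW_s}\lesssim\|\cL_Z(w,c,\lambda)\|+\|w\|_{C^\theta}+|c|+|\lambda| .
\end{equation}

Suppose that the last three terms are not bounded by a multiple of the first,
uniformly for small $\ell$. Then there is a sequence with $\ell\to0$,
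$\cL_Z(w,c,\lambda)\to0$ and $\|w\|_{C^\theta}+|c|+|\lambda|=1$. By
\eqref{eq:apriori} and $s>\theta$, a subsequence converges, with $w$
converging in $C^\theta(\Ob)$ and in $C^1$ away from the origin. The limit is
non-zero, and satisfies $|\nabla w|\lesssim|x|^{s-1}$ and $w(0)=H(0)=0$. The
test function $v=1$ gives $\lambda=0$, because
$\int(w+H)=(1+\alpha)\int\nabla\cdot\bu=0$. The limit therefore solves
\eqref{eq:limit}, which contradicts Lemma~\ref{lem:nondeg}.
\end{proof}

We can now define the boundary velocity by feedback. Let
$a=(a_0,a')\in\R\times\R^d$, and let $\Gamma$ be a matrix with
$|\Gamma-I|\le1/2$. In the end, $\Gamma$ will be the deformation gradient at
the core at the singular time. For $Z\in\cU_\ell$, determine $(w,c,\lambda)$,
with $H=H_X(w,\phi-1,c)$, by
\begin{equation}\label{eq:feedback}
\begin{gathered}
\int_\Omega(1+\alpha)k(\phi)A\nabla w\cdot\nabla v
+\big(J(w+H)+\lambda|x|^2\big)v=0\quad\forall v\in C^1(\Ob),\\
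w(0)=0,\qquad H(0)=(1+\alpha)\ell^\beta a_0,\qquad
\nabla w(0)=(1+\alpha)\ell^{\beta-1}\Gamma^Ta' .
\end{gathered}
\end{equation}
Write $c=c(Z,a)$. With $\bu$ from \eqref{eq:lame}, the evolution is the
ordinary differential equation
\begin{equation}\label{eq:closed}
\partial_tZ=V(Z,a):=\Big(\frac{(1-\phi)(w+H)}{1+\alpha},\ \bu\Big).
\end{equation}

\begin{proposition}\label{prop:closed}
Problem \eqref{eq:feedback} has a unique solution, which is affine in $a$. The
maps $V$ and $c$ are smooth on $\cU_\ell$. In the norm $\|\cdot\|_\beta$,
their derivatives of order $l\ge0$ in $Z$ are bounded by $C_l(1+|a|)$,
uniformly in $\ell$. Moreover,
\begin{gather}
\|w\|_{\cW_\beta}\lesssim1+|a|,\qquad
\|w\|_{\cW_{\beta-\delta}}+\|H\|_\cH+\|V\|_{\beta-\delta}
\lesssim1+\ell^\delta|a|,\label{eq:Vbound}\\
\|V(Z,a)-V(\tilde Z,0)\|_{\beta-\delta}+|c(Z,a)-c(\tilde Z,0)|
\lesssim\|Z-\tilde Z\|_{\beta-\delta}+\ell^\delta|a| .\label{eq:Vlip}
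\end{gather}
Let $a(t)$ be smooth, and let $Z(t)\in\cU_\ell$ solve \eqref{eq:closed}.
Suppose that $Z$ is smooth initially, with $X$ a diffeomorphism of $\Ob$. Then
$Z$ is smooth in $(x,t)$, and depends continuously on its initial value and on
$\Gamma$ in every H\"older norm. It defines a solution of
\eqref{eq:mck}--\eqref{eq:bc} with $\bg=\sum_ic_i(Z(t),a(t))\bg_i$.
\end{proposition}
\begin{proof}
With $H^0=H_X(0,\phi-1,0)$ and $\hat a=(1+\alpha)a$, problem
\eqref{eq:feedback} reads
\[
\cL_Z(w,c,\lambda)=\big(-J(H^0-H^0(0)+\ell^\beta\hat a_0),\
\ell^\beta\hat a_0-H^0(0),\ \ell^{\beta-s}\Gamma^T\hat a'\big).
\]
The part of the right-hand side that is independent of $a$ has norm $O(1)$.
The part that is linear in $a$ has norm $O(\ell^{\beta-s}|a|)$. The same holds
for their derivatives in $Z$. Also $w+H=w+(H-H(0))+\ell^\beta\hat a_0$.
Lemma~\ref{lem:uniform} now gives the smoothness, \eqref{eq:Vbound}, and
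\eqref{eq:Vlip} for $Z=\tilde Z$.

For \eqref{eq:Vlip} with $a=0$, subtract the problems for $Z$ and $\tilde Z$,
and use Lemma~\ref{lem:uniform} with $s=\beta-\delta$. The function
$(\phi^n-\tilde\phi^n)/\phi_\ell^n$ is bounded in $\cC_{-\delta}$ by
$\|Z-\tilde Z\|_{\beta-\delta}$, and it multiplies a gradient that is bounded
in $\cC_{\beta-1}$. All other differences in the linear problem involve only
$\|\phi-\tilde\phi\|_{C^\theta}+\|X-\tilde X\|_{C^{1,\theta}}$.

Fix $\ell$, and let $\|\cdot\|_{(l)}$ be the norm of
$C^{l,\theta}\times C^{l+1,\theta}$. By the higher Schauder estimates, $V$ is
a smooth field in each of these spaces. When the equations are differentiated
$l\ge1$ times, the highest derivatives of $Z$ occur linearly. Thus
$\|V\|_{(l)}\le C(\ell,a,\|Z\|_{(l-1)})(1+\|Z\|_{(l)})$. Gronwall's inequality
and induction on $l$ give smoothness and continuous dependence.

Finally, boundary points move with the tangential field $\sum_ic_i\bg_i$.
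Hence $X$ remains a diffeomorphism of $\Ob$, and
$\int J(w+H)=(1+\alpha)\int_{\partial\Omega}\bg\cdot\bn=0$. Taking $v=1$ in
\eqref{eq:feedback} gives $\lambda=0$. Equations
\eqref{eq:lame}--\eqref{eq:closed} are then the Lagrangian form of
\eqref{eq:mck}--\eqref{eq:bc}.
\end{proof}

To compare \eqref{eq:closed} with the core model, we extend the porosity to
$\R^d$ and rescale it. With the cut-off $\chi$ above, let
\begin{equation}\label{eq:Theta}
\bar\phi(x)=\chi\phi+(1-\chi)\Phi_\infty(\Gamma x),\qquad
\Theta(y)=\ell^{-\beta}\bar\phi(\ell\,\Gamma^{-1}y).
\end{equation}

\begin{lemma}\label{lem:compare}
For a solution as in Proposition~\ref{prop:closed}, and while $\Theta\in\cO$,
\begin{equation}\label{eq:compare}
\Big|\partial_t\Theta-\sum_{i=0}^da_iP_i(\Theta)\Big|_\beta
\lesssim1+\big(\ell^\delta+|DX(0,t)-\Gamma|\big)|a| .
\end{equation}
\end{lemma}
\begin{proof}
We work in the variable $x$, with the weight $\rho$ at scale $\ell$. The norm
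$|\cdot|_\beta$ then corresponds to
$\ell^{-\beta}|\psi(0)|+\sup\rho^{1-\beta}|\nabla\psi|$. We have
\[
\partial_t\bar\phi=\ell^\beta a_0+\frac{\chi w}{1+\alpha}
+\Big[(\chi-1)\ell^\beta a_0+\frac{\chi(H-H(0))-\chi\phi(w+H)}{1+\alpha}\Big].
\]
Since $\Theta\in\cO$, we have
$|\chi\phi|+\rho|\nabla(\chi\phi)|\lesssim\rho^\beta$. By \eqref{eq:Vbound},
the norm of the bracket is $O(1+\ell^\delta|a|)$.

Let $A_\Gamma=(\det\Gamma)\Gamma^{-1}\Gamma^{-T}$. By \eqref{eq:feedback},
\begin{multline*}
\nabla\cdot\big(k(\bar\phi)A_\Gamma\nabla(\chi w)\big)
=\nabla\cdot\big((k(\bar\phi)A_\Gamma-k(\phi)A)\nabla(\chi w)
+k(\phi)wA\nabla\chi\big)\\
+k(\phi)A\nabla w\cdot\nabla\chi+\frac{\chi J(w+H)}{1+\alpha}.
\end{multline*}
We estimate the right-hand side in the norms of Lemma~\ref{lem:linear} with
$s=\beta$. Terms supported outside $\frac12B$ are $O(1+\ell^\delta|a|)$. So is
the last term, since $\delta<\nu$. On $\frac12B$ we have $\bar\phi=\phi$, and
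we split $A-A_\Gamma$ into $A-A(0)$ and $A(0)-A_\Gamma$. The first part is
bounded in $\cC_\delta$, and we combine it with the bound for $w$ in
$\cW_{\beta-\delta}$. The second is $O(|DX(0,t)-\Gamma|)$, and we combine it
with the bound in $\cW_\beta$. The total is bounded by the right-hand side of
\eqref{eq:compare}.

Under the rescaling \eqref{eq:Theta}, the operator on the left becomes a
multiple of $\nabla\cdot\Theta^n\nabla$. The function $\chi w/(1+\alpha)$
becomes a function that vanishes at the origin and has gradient $a'$ there.
Lemma~\ref{lem:linear} bounds its difference from
$\sum_{i\ge1}a_iP_i(\Theta)$ as required.
\end{proof}

\section{Construction of the collapse}
\label{s:collapse}

The solution is built in stages, each of which shrinks the core by a fixed
factor. We first fix the remaining constants.

The norm $\|\phi-\phi_\ell\|_{\cC_\beta}$ is a supremum over $x$. By
\eqref{eq:Theta} and \eqref{eq:asym}, its part with $|x|\le r_1/4$ is at most
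$C_1(|\Theta-\Phi|_\beta+|\Gamma-I|)$ for small $\ell$. Decrease
$\varepsilon_1$ so that $C_1\varepsilon_1\le\varepsilon_0/2$. Then fix
$\tau_*>0$ so that $|\Phi_\tau-\Phi|_\beta\le\varepsilon_1/4$ for
$0\le\tau\le\tau_*$. The rescaling between two stages is
\[
(\cR\psi)(y)=e^{\beta\tau_*}\psi(e^{-\tau_*}y),\qquad\cR\Phi_{\tau_*}=\Phi .
\]
Since $\rho(e^{-\tau_*}y)\ge e^{-\tau_*}\rho(y)$, for $s<1$ we have
\begin{equation}\label{eq:zoom}
\sup\rho^{1-s}|\nabla\cR\psi|\le e^{(\beta-s)\tau_*}\sup\rho^{1-s}|\nabla\psi| .
\end{equation}

Let $E$ be the closure of $C_c^\infty(\R^d)$ in $E_\mu$. It contains
$E_\beta$. By \eqref{eq:tame}, $DY_\tau(\Phi_\tau)$ extends to a compact
operator on $E$, and is Lipschitz in $\tau$ in the operator norm. Let $U$ be
the solution operator of $\partial_\tau\psi=DY_\tau(\Phi_\tau)\psi$ from $0$
to $\tau_*$, and put $M=\cR U$.

\begin{proposition}\label{prop:split}
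There are a projection $\pi$ on $E$ of finite rank $N$ that commutes with $M$,
and a number $\varrho<1$, such that $M$ is invertible on $\pi E$ and
\[
\|M^l(I-\pi)\|\lesssim\varrho^l,\qquad\|M^{-l}\pi\|\lesssim l^N\qquad(l\ge1).
\]
\end{proposition}
\begin{proof}
The operator $U-I$ is compact. By \eqref{eq:zoom}, $\cR$ differs by an
operator of rank one from an operator of norm at most $e^{-\delta\tau_*}$. So
the essential spectral radius of $M$ is less than one. Let $\pi$ be the
spectral projection for the finitely many eigenvalues of modulus at least one.
The second bound follows from the Jordan form.
\end{proof}

Put $L=2N+6$. For a large integer $j_0$ and $j\ge j_0$, let
\[
\ell_j=e^{-j\tau_*},\qquad T=j_0^{-3L-1},\qquad t_j=T-j^{-3L-1},\qquad
I_j=[t_j,t_{j+1}].
\]
The lengths decrease exponentially and the durations only algebraically. This
is what will make the boundary velocity smooth.

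Divide $I_j$ into $j^{3L}$ equal cycles. Put $\Delta\tau=\tau_*j^{-3L}$ and
$\tau^l=l\Delta\tau$, and divide each cycle into $10d+1$ equal pieces. On each
piece, one component of $a(t)$ is a rescaled copy of a fixed smooth bump of
one sign, supported in the interior of the piece. The other components vanish.
On cycle $l$, the components and their integrals are chosen so that
\eqref{eq:control} performs the composition of Lemma~\ref{lem:loop} with
$h^3=e^{(2-3\beta)\tau^l}\Delta\tau$, followed by the flow of $P_0$ for the
time $-\beta e^{-\beta\tau^l}\Delta\tau$. Thus $h\lesssim j^{-L}$, and
\begin{equation}\label{eq:abounds}
\int_{I_j}|a|\,dt\lesssim j^{2L},\qquad
\sup_{I_j}|\partial_t^ia|\le C_i\,j^{C_i}\quad(i\ge0).
\end{equation}
From here on, constants are also independent of $j$, $j_0$ and the parameters
introduced next.

By density, there is a subspace $S\subset C_c^\infty(\R^d)$ that $\pi$ maps
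bijectively onto $\pi E$. The parameters range over the compact convex set
\[
\mathcal P=\{(\zeta,\Gamma):\ \zeta\in S,\ |\zeta|_\mu\le j_0^{-L/2-1},\
|\Gamma-I|\le j_0^{-3L}\}.
\]
We start from $X=\mathrm{id}$ and the smooth, positive porosity
\begin{equation}\label{eq:data}
\phi^0(x)=\omega(x)\,\ell_{j_0}^\beta\,(\Phi+\zeta)(\Gamma x/\ell_{j_0}),
\end{equation}
and solve \eqref{eq:closed} with $\ell=\ell_j$ on $I_j$. Near each $t_j$ the
input vanishes, and then \eqref{eq:feedback} does not involve $\ell$. The
stages therefore join smoothly.

Let $\Theta_j(t)$ be given by \eqref{eq:Theta} with $\ell=\ell_j$, and put
\[
\psi_j=\Theta_j(t_j)-\Phi,\qquad\Gamma_j=DX(0,t_j).
\]
By \eqref{eq:asym}, $\psi_{j_0}=\zeta+\psi^\flat$, where $\psi^\flat$ depends
continuously on $\Gamma$ and $|\psi^\flat|_\beta\lesssim\ell_{j_0}^\delta$. We
say that a parameter is \emph{admissible up to $j$} if the solution exists up
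to $t_j$ and
\begin{equation}\label{eq:adm}
\kappa_i:=\max\big(i^{L/2}|\psi_i|_\mu,\ i^{3L}|\Gamma_i-\Gamma|\big)\le2
\qquad(j_0\le i\le j).
\end{equation}

\begin{lemma}\label{lem:stage}
Let $j_0$ be sufficiently large, and let a parameter be admissible up to $j$.
Then the solution exists on $I_j$, where
$\|Z-(\phi_{\ell_j},\mathrm{id})\|_\beta\le\frac34\varepsilon_0$, and
\begin{equation}\label{eq:stage}
|\psi_{j+1}-M\psi_j|_\mu\lesssim j^{-L},\qquad
|\Gamma_{j+1}-\Gamma_j|\lesssim j^{-3L-2}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$, and prove in addition that
\begin{equation}\label{eq:strong}
\sup\rho^{1-\beta}|\nabla\psi_{j+1}|
\le\sup\rho^{1-\beta}|\nabla\psi_j|+Cj^{-L/2}.
\end{equation}
Write $o(1)$ for a quantity that tends to zero as $j_0\to\infty$, uniformly in
$j$ and the parameter. By \eqref{eq:adm} and \eqref{eq:strong} for the earlier
stages, $|\psi_j|_\beta=o(1)$.

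While $Z\in\cU_{\ell_j}$, estimates \eqref{eq:Vbound} and \eqref{eq:abounds}
show that $Z$ changes on $I_j$ by $O(j^{-3L-2})$ in
$C^\theta\times C^{1,\theta}$. This will give the second bound in
\eqref{eq:stage}. It also shows that $|DX(0,t)-\Gamma|\le3j^{-3L}$. Summing
over the stages, $X-\mathrm{id}$ and $\phi-\phi^0$ are $o(1)$ in these norms.
So the part of $\|\phi-\phi_{\ell_j}\|_{\cC_\beta}$ with $|x|\ge r_1/4$ is
$o(1)$. By the choice of $\varepsilon_1$, the distance of $Z$ from
$(\phi_{\ell_j},\mathrm{id})$ is at most $\frac34\varepsilon_0$ at $t_j$, and
afterwards for as long as $\Theta_j\in\cO$. The solution can therefore be
continued while $|\Theta_j-\Phi|_\beta\le\frac34\varepsilon_1$. We derive the
following estimates under this condition, and then improve it.

By Lemma~\ref{lem:compare}, $\Theta_j$ solves \eqref{eq:control} with an error
whose $E_\beta$ norm has an integral over $I_j$ of at most
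\[
C|I_j|+C(\ell_j^\delta+j^{-3L})j^{2L}\lesssim j^{-L}.
\]
Let $\Phi_{\tau^l}+\psi^l$ be the value of $\Theta_j$ after $l$ cycles, so
that $\psi^0=\psi_j$. On each cycle we apply Gronwall's inequality and
Lemma~\ref{lem:loop}, and then subtract the Euler step for \eqref{eq:selfsim}.
This gives
\begin{equation}\label{eq:euler}
\psi^{l+1}=\psi^l+\Delta\tau\big(Y_{\tau^l}(\Phi_{\tau^l}+\psi^l)
-Y_{\tau^l}(\Phi_{\tau^l})\big)+r^l,
\end{equation}
where
$\sum_l|r^l|_\beta\lesssim j^{3L}(j^{-4L}+\Delta\tau^2)+j^{-L}\lesssim j^{-L}$.

By the first bound in \eqref{eq:tame}, the difference in parentheses has
$E_\beta$ norm $O(|\psi^l|_\mu)$. The discrete Gronwall inequality, followed
by summation of \eqref{eq:euler}, gives
\begin{equation}\label{eq:psil}
|\psi^l|_\mu\lesssim j^{-L/2},\qquad|\psi^l-\psi_j|_\beta\lesssim j^{-L/2}.
\end{equation}
Within a cycle, $\Theta_j$ moves by $O(j^{-L})$ in $E_\beta$. Hence
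$|\Theta_j-\Phi|_\beta\le\varepsilon_1/4+o(1)$, and the solution exists on all
of $I_j$.

For the last value $l=j^{3L}$ we have $\psi_{j+1}=\cR\psi^l$. So
\eqref{eq:strong} follows from \eqref{eq:psil} and \eqref{eq:zoom} with
$s=\beta$. By the second bound in \eqref{eq:tame}, the difference in
\eqref{eq:euler} equals $DY_{\tau^l}(\Phi_{\tau^l})\psi^l+O(j^{-L})$ in $E$.
Thus \eqref{eq:euler} is the Euler scheme for $U$, with a total perturbation
$O(j^{-L})$. It follows that $\psi^l=U\psi_j+O(j^{-L})$ in $E$ for the last
$l$. This proves the first bound in \eqref{eq:stage}.
\end{proof}

\begin{lemma}\label{lem:shoot}
For $j_0$ sufficiently large, some parameter in $\mathcal P$ is admissible up
to every $j$.
\end{lemma}
\begin{proof}
For a parameter that is admissible up to $j$, put
\[
\sigma_j=\prod_{i=j_0}^j\min(1,2-\kappa_i),\qquad
r_j=\sigma_j(\psi_{j+1}-M\psi_j),\qquad
s_j=\sigma_j(\Gamma_{j+1}-\Gamma_j).
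\]
For the other parameters, put $r_j=0$ and $s_j=0$. By Lemma~\ref{lem:stage},
continuous dependence and induction, the parameters admissible up to $j$ form
a closed set. On this set the three functions are continuous, and $\sigma_j$
vanishes on its relative boundary in $\mathcal P$. Hence $r_j$ and $s_j$ are
continuous on $\mathcal P$, with $|r_j|_\mu\lesssim j^{-L}$ and
$|s_j|\lesssim j^{-3L-2}$.

Define a continuous map $(\zeta,\Gamma)\mapsto(\hat\zeta,\hat\Gamma)$, with
$\hat\zeta\in S$, by
\[
\pi\hat\zeta=-\pi\psi^\flat-\sum_{i\ge j_0}M^{-(i+1-j_0)}\pi r_i,\qquad
\hat\Gamma=I+\sum_{i\ge j_0}s_i .
\]
By Proposition~\ref{prop:split},
$|\hat\zeta|_\mu\lesssim j_0^{N+1-L}=j_0^{-L/2-2}$. Also
$|\hat\Gamma-I|\lesssim j_0^{-3L-1}$. So $\mathcal P$ is mapped into itself,
and Brouwer's theorem gives a fixed point.

At the fixed point, define $\psi^*_{j+1}=M\psi^*_j+r_j$ and
$\Gamma^*_{j+1}=\Gamma^*_j+s_j$, starting from $\psi_{j_0}$ and $I$. Then
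\[
\pi\psi^*_j=-\sum_{i\ge j}M^{-(i+1-j)}\pi r_i,\qquad
\Gamma-\Gamma^*_j=\sum_{i\ge j}s_i,
\]
while
\[
|(I-\pi)\psi^*_j|_\mu\lesssim\varrho^{j-j_0}j_0^{-L/2-2}
+\sum_{i=j_0}^{j-1}\varrho^{j-1-i}i^{-L}.
\]
Hence $|\psi_j^*|_\mu\lesssim j^{-L/2-2}$ and
$|\Gamma_j^*-\Gamma|\lesssim j^{-3L-1}$. If the starred and unstarred
sequences agree up to $j$, then $\kappa_i\le1$ for $i\le j$, provided that
$j_0$ is large. So $\sigma_j=1$, and the sequences agree up to $j+1$. The
lemma follows by induction.
\end{proof}

We now have a smooth solution on $[0,T)$. It remains to show that the
singularity is not present in its boundary data.

\begin{lemma}\label{lem:smooth}
For the parameter of Lemma~\ref{lem:shoot}, every derivative of
$c(t)=c(Z(t),a(t))$ is bounded on $[0,T)$.
\end{lemma}
\begin{proof}
On $I_j$, let $\tilde Z$ solve $\partial_t\tilde Z=V(\tilde Z,0)$ with
$\tilde Z(t_j)=Z(t_j)$. It stays in $\cU_{\ell_j}$, because $V(\cdot,0)$ is
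uniformly bounded and $I_j$ is short. By Proposition~\ref{prop:closed}, each
derivative of $\tilde c(t)=c(\tilde Z(t),0)$ is bounded uniformly in $j$.

Let $f=c-\tilde c$. By \eqref{eq:Vlip}, \eqref{eq:abounds} and Gronwall's
inequality, $\sup_{I_j}|f|\lesssim\ell_j^\delta j^C$. By
Proposition~\ref{prop:closed}, \eqref{eq:abounds} and the chain rule, each
derivative of $f$ on $I_j$ is bounded by a power of $j$. We apply the
interpolation inequality
\[
\sup_{I_j}|f^{(l)}|\le C_l\Big(|I_j|^{-l}\sup_{I_j}|f|
+\sup_{I_j}|f|^{1/2}\,\sup_{I_j}|f^{(2l)}|^{1/2}\Big).
\]
Since $\ell_j$ decays exponentially, the right-hand side tends to zero as
$j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $\alpha>-1$ and
$k_0>0$. Suppose that $d=2$ and $1\le n\le4$, or that $d=3$ and
$1\le n\le7/2$. Let $\beta$ satisfy \eqref{eq:beta}, as does every $\beta$
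below and sufficiently close to $\min(1,2/n)$. Then there are a time $T>0$, an
initial porosity $\phi^0\in C^\infty(\Ob)$ with $0<\phi^0<1/2$ on $\Ob$, and a
boundary velocity
\[
\bg(x,t)=\sum_{i=0}^dc_i(t)\bg_i(x),\qquad c_i\in C_c^\infty([0,\infty)),
\quad\bg_i\in C^\infty(\partial\Omega)^d,\quad\bg_i\cdot\bn=0,
\]
with the following properties. Problem \eqref{eq:mck}--\eqref{eq:bc} has a
smooth solution on $\Ob\times[0,T)$, unique up to a function of time in $p$.
It satisfies $0<\phi<1/2$, and $\nabla\bu$ is bounded. There are a trajectory
$x_*(t)$ of the matrix that converges to a point of $\Omega$, and a length
$\ell(t)>0$ that tends to zero as $t\to T$, such that in Eulerian variables
\begin{equation}\label{eq:cusp}
C^{-1}\big(\ell(t)+|x-x_*(t)|\big)^\beta\le\phi(x,t)
\le C\big(\ell(t)+|x-x_*(t)|\big)^\beta
\end{equation}
on $\Ob\times[0,T)$. In particular,
\[
\min_{\Ob}\phi(\cdot,t)\to0\quad\text{and}\quad
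\max_{\Ob}|\nabla\phi(\cdot,t)|\to\infty\qquad\text{as }t\to T .
\]
\end{theorem}
\begin{proof}
Take the parameter of Lemma~\ref{lem:shoot} and the datum \eqref{eq:data}. By
Proposition~\ref{prop:closed} and Lemma~\ref{lem:stage}, we obtain a smooth
solution on $[0,T)$. It is unique by Proposition~\ref{prop:unique}. By
Lemma~\ref{lem:smooth}, $c$ is smooth on $[0,T]$. Borel's lemma extends it to
a smooth function of compact support on $[0,\infty)$. The bound on $\nabla\bu$
follows from \eqref{eq:Vbound}, because $\ell_j^\delta|a|$ is bounded on
$I_j$, uniformly in $j$.

Put $x_*(t)=X(0,t)$, and $\ell(t)=\ell_j$ on $[t_j,t_{j+1})$. The maps
$X(\cdot,t)$ of $\Ob$ are uniformly bi-Lipschitz and $\bu$ is bounded, so
$x_*(t)$ converges to an interior point. On $I_j$ the Lagrangian porosity is
comparable to $\phi_{\ell_j}$. This proves \eqref{eq:cusp}. Finally, compare
$\phi$ at $x_*(t)$ with its value at a distance equal to a large fixed
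multiple of $\ell(t)$. This gives
$\max|\nabla\phi|\gtrsim\ell(t)^{\beta-1}$ for $t$ near $T$.
\end{proof}

The inequalities in \eqref{eq:beta} explain the range of $n$. The condition
$n\beta<2$ keeps the core smaller than its own compaction length, which is of
order $\ell^{n\beta/2}$. The condition $\gamma<\beta$ makes the core
accessible from the boundary. Across the core, a unit pressure gradient
imposed from outside produces a pressure difference of order $\ell^\gamma$,
and the ratchet needs only $\ell^\beta$, up to powers of $\log(1/\ell)$. For
$d=n=3$, for example, $\beta$ may be taken just below $2/3$, and then
$\gamma\approx0.56$.

\section{Conclusions}
\label{s:concl}

We have shown that the McKenzie equations with constant viscosities do not
have global smooth solutions for all smooth initial and boundary data. For the
exponents in \eqref{eq:range}, on any smooth bounded domain, a smooth
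tangential motion of an impermeable boundary can close the pore space at an
interior point in finite time. Hence no estimate can bound the permeability
from below, on arbitrary finite time intervals, in terms of its initial
minimum and smooth norms of the data. The limit of vanishing permeability, for
which the discretisation in~\cite{RWKW} was chosen to be stable, can be
reached by the exact solution from strictly positive porosity.

The data in Theorem~\ref{thm:main} are special, and we have not shown that the
collapse is stable or generic. The proof uses time-dependent boundary data and
a constant bulk viscosity. It leaves open whether an interior collapse occurs
for $n=2$ or $n=3$ with a steady or motionless boundary, and whether it occurs
for exponents beyond \eqref{eq:range}.

\end{document}
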